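\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tunnel splitting of the ground-state doublet in random $k$-local spin Hamiltonians of large locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $L$ spins coupled through all Pauli strings of weight exactly $k$, with Gaussian couplings of mean parameter $\mu<0$ and disorder strength $\sigma$. For even $L$ and $k$, disorder splits the two ferromagnetic ground states. We determine the law and the size of this splitting nonperturbatively, for $\sqrt{L\ln L}\ll k\le(1-\varepsilon)L$ and $\varepsilon\le\sigma/|\mu|\le1-1/L$. Divided by an explicit scale, the splitting converges in distribution to the Wigner surmise of the orthogonal ensemble. The scale is set by the Green function of a random walk between opposite corners of the hypercube. It equals $|\mu|2^{-L/2+o(L)}$ for $k\le3L/4$, and its exponential rate has a third-order transition at $k=3L/4$. For $k/L$ bounded away from $3/4$ on the lower side we obtain the full prefactor, which has a square-root dependence on $|\mu|-\sigma$ close to the critical disorder.
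\end{abstract}
\maketitle

\section{Introduction}

Tunnelling between two degenerate ordered states produces an energy scale far below all others in a many-body spectrum. In magnets this splitting is sensitive to interference, and it vanishes for half-integer total spin \cite{LDG,vDH}. In chaotic systems it fluctuates strongly. Random-matrix modelling has led to a truncated Cauchy law \cite{LU} and to generalized Porter--Thomas laws \cite{CW} for such splittings. In those works the random-matrix behavior is an assumption.

Dowarah \cite{Dowarah} studied a microscopic model that contains both a magnet and a chaotic bulk: the all-to-all Hamiltonian whose terms act on exactly $k$ of $L$ spins, with Gaussian couplings of nonzero mean. For $k\gg\sqrt L$ he found that the ground state stays outside the bulk up to $\sigma_c\approx|\mu|$. For even $k$ this ground state is a doublet. It is a Kramers pair if $L$ is odd. For even $L$, Appendix A of Ref.~\cite{Dowarah} argues that the splitting can be neglected, because at $k=2$ it first appears at order $L/2$ in the disorder. For general $k$ the same count gives order $\lceil L/k\rceil$, which is bounded when $k$ is proportional to $L$. We ask how large the splitting really is, and how it is distributed.

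The rigorous results known to us do not reach this scale. The density of states of the zero-mean model is known \cite{ES}. For the related Sachdev--Ye--Kitaev model, the spectral edge has been located to leading order \cite{BKM,He}, and a local law holds on scales polynomial in the number of particles \cite{BC}. Matrix concentration gives the location of outliers of Gaussian matrices with dependent entries, but not the law of their fluctuations \cite{BCSH}. Fluctuations of degenerate outliers are understood for Wigner matrices \cite{KY}.

The closest work is that of Geng, Liu and Zou \cite{GLZ}. They treat finite-rank deformations of Gaussian matrices with independent entries and a variance profile. They find the outlier fluctuations on the scale of the largest standard deviation of an entry, with variances given by the Green function of the associated Markov chain. The same kind of Green function appears below. Here, however, the entries are strongly dependent and the deformation has exponentially large rank. Moreover, for $k\le L/2$ the largest standard deviation is $3^{-k/2}$ in natural units, which is exponentially larger than the splitting.

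We solve the problem for even $L$ and $k$ with $\sqrt{L\ln L}\ll k\le(1-\varepsilon)L$ and $\varepsilon\le\sigma/|\mu|\le1-1/L$. The limiting law is exactly the Wigner surmise, which for bulk spacings is only an approximation. For $k\ll L$ and fixed $\sigma/|\mu|$, the scale corresponds to order $(3L/4k)\ln k$ in the disorder, far above the lowest allowed order. Its exponential rate is independent of $k$ and $\sigma$ up to $k=3L/4$. Beyond that point, processes of third order take over.

We use an expansion in Chebyshev polynomials, organized into ladders and skeletons. These tools come from the theory of matrices with independent entries \cite{FS,EK,LZ}. Evaluating a diagram one site at a time is in the spirit of Ref.~\cite{Sniady}. The new step is to bound each diagram by the probability that random bits solve a system of quadratic equations over $\F$. This gives errors that are small \emph{relative} to the exponentially small tunnelling amplitude.

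Section~\ref{sec:model} fixes the notation. Part I of Sec.~\ref{sec:results} gives the law of the splitting, and Part II evaluates its scale. The appendices prove the estimates on the random walk and on the diagrams.

\section{Model and definitions}\label{sec:model}

Let $\mathcal P$ be the set of the $M=3^k\binom Lk$ strings of Pauli matrices $X,Y,Z$ that act on exactly $k$ sites. With independent standard Gaussians $g_P$, the Hamiltonian of Ref.~\cite{Dowarah} is
\begin{equation}
H=\sum_{P\in\mathcal P}\bigg(\frac{\mu L}{3^{k/2}\binom Lk}+\frac{\sigma L}{\sqrt M}\,g_P\bigg)P .
\end{equation}
We take $\mu<0$ and rotate every spin so that the direction $(1,1,1)$ becomes the $z$ axis. This acts orthogonally on the $g_P$ and preserves their law, as does a change of sign. We may therefore write
\begin{equation}
H=-|\mu|L\,h,\qquad h=D+\rho V,\qquad
D=\binom Lk^{-1}\sum_{|S|=k}\prod_{i\in S}Z_i,\qquad
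V=\frac1{\sqrt M}\sum_Pg_PP,
\end{equation}
where $\rho=\sigma/|\mu|$. Basis states are labelled by $y\in\F^L$, and $|y|$ is the number of ones. The matrix $D$ is diagonal, with entries $d(y)$. For even $k$ the polarized states $\zero$ and $\one$ both have $d=1$. Let $\Pi$ be the projector onto their span. We denote the eigenvalues of $H$ by $E_0\le E_1\le\cdots$ and its eigenvectors by $\psi_0,\psi_1,\dots$. The \emph{splitting} is
\begin{equation}
\delta=E_1-E_0 .
\end{equation}
This is not the gap studied in Ref.~\cite{Dowarah}, where the doublet is counted as one level.

Throughout, $\varepsilon\in(0,1/4)$ is fixed and $L\to\infty$ with
\begin{equation}\label{eq:A}
L,\ k\ \text{even},\qquad \frac{k^2}{L\ln L}\to\infty,\qquad k\le(1-\varepsilon)L,\qquad \varepsilon\le\rho\le1-\frac1L .
\end{equation}
Both $k$ and $\rho$ may depend on $L$. The lower limit on $k$ is within a factor $\sqrt{\ln L}$ of the natural one. Indeed, for $k\ll\sqrt L$ the density of states of $V$ is Gaussian \cite{ES}, so at fixed $\rho$ the bounded term $D$ does not control the lowest levels. Positive constants $c,C$ may depend on $\varepsilon$ and may change from line to line. We abbreviate
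\begin{equation}
\kappa=\frac kL,\quad \omega=\frac{k^2}L,\quad \phi=1-\frac{4\kappa}3,\quad \theta_t=\frac{1-\phi^t}2,\quad \eta=2\kappa(1-\kappa),\quad q=\binom Lk\kappa^k(1-\kappa)^{L-k}.
\end{equation}
Then $\kappa/3\le\theta_t\le2/3$ for $t\ge1$, and $c\kappa\le\eta\le1/2$. Also $q\ge1/(L+1)$, and Stirling's formula gives $q=(1+O(1/k))[2\pi k(1-\kappa)]^{-1/2}$.

A uniformly random $P\in\mathcal P$ selects $k$ sites and flips each with probability $2/3$. Repeating this step defines a random walk on $\F^L$. Let $p_t(y)$ be its law after $t$ steps from $\zero$, and define
\begin{equation}
G=\sum_{t\ge0}\rho^{2t}p_t(\one).
\end{equation}
Note that $p_0(\one)=p_1(\one)=0$. Put $\alpha(z)=1-\kappa+\kappa z$ and $\beta(z)=1-\kappa-\kappa z/3$. The Fourier coefficient of one step at a set $U$ of $w$ sites is
\[
\phi_w=\E(-1/3)^{|S\cap U|}=q^{-1}[z^k]\,\alpha(z)^{L-w}\beta(z)^w ,
\]
where $S$ is a uniform $k$-set and $[z^k]$ extracts a coefficient. Fourier inversion gives
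\begin{equation}\label{eq:fourier}
2^Lp_t(\one)=\sum_w(-1)^w\binom Lw\phi_w^t
=q^{-t}[z_1^k\cdots z_t^k]\Big(\prod_{j=1}^t\alpha(z_j)-\prod_{j=1}^t\beta(z_j)\Big)^L .
\end{equation}
In particular, $G$ is the finite sum $2^{-L}\sum_w(-1)^w\binom Lw/(1-\rho^2\phi_w)$. Appendix~\ref{app:walk} proves the following estimates.

\begin{lemma}\label{lem:walk}
Assume \eqref{eq:A}, and let $t_*=\lceil3\kappa^{-1}\ln L\rceil$, so that $t_*=o(k)$.

(a) For $t\ge t_*$ and all $y$, we have $2^Lp_t(y)=1+O(1/L)$.

(b) For $t\ge1$ and all $y$, we have $p_t(y)\le CL^3\,\theta_t^{|y|}(1-\theta_t)^{L-|y|}$.

(c) If $\kappa\le3/4-\varepsilon$ and $\Lambda=o(\sqrt{L/\ln L})$, then $2^Lp_t(\one)=(1+o(1))e^{-L\phi^t}$, uniformly over $t$ with $L\phi^t\le\Lambda$.
\end{lemma}

The term $t=t_*$ and part (b) show that, for large $L$,
\begin{equation}\label{eq:Gcrude}
4^{-L}\le G\le CL^4(2/3)^L,\qquad\text{and}\qquad G\ge L^{-C}2^{-L}\ \text{ if }\kappa\ge1/2 .
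\end{equation}

\section{Results}\label{sec:results}

\subsection*{Part I: Distribution of the splitting}

\begin{theorem}\label{thm:law}
Assume \eqref{eq:A}, and set
\begin{equation}
\bar\delta=|\mu|L\,(1-\rho^2)\sqrt{2\pi G}.
\end{equation}
Then $\delta/\bar\delta$ converges in distribution to the law with density $(\pi/2)\,s\,e^{-\pi s^2/4}$ on $s\ge0$. Moreover, $E_2-E_1\ge|\mu|/(3L)$ with probability tending to one. For $i\in\{0,1\}$ and $y\in\{\zero,\one\}$, the ratio $|\langle y|\psi_i\rangle|^2/(1-\rho^2)$ tends to $1/2$ in probability.
\end{theorem}

The last two statements say that the doublet is isolated and that each of its members weights the two polarizations equally. To prove the theorem, we show that a filtered amplitude from $\zero$ to $\one$ is asymptotically Gaussian, and then recover the eigenvalues from it.

\subsection{Time reversal and the diagram expansion}

Since $k$ is even, conjugation by $Y^{\otimes L}$ transposes every $P\in\mathcal P$, and hence transposes $h$. Using $Y|1\rangle=-i|0\rangle$ and $\langle0|Y=-i\langle1|$, we obtain
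\begin{equation}\label{eq:TR}
\langle\one|h^n|\one\rangle=\langle\zero|h^n|\zero\rangle,\qquad
\langle\one|P_t\cdots P_1|\zero\rangle=(-1)^L\langle\one|P_1\cdots P_t|\zero\rangle .
\end{equation}
So disorder cannot favor either polarization. A tunnelling path and its reverse add for even $L$ and cancel for odd $L$.

Define polynomials by $Q_0=1$, $Q_1(x)=x$ and $Q_{n+1}=xQ_n-\rho^2Q_{n-1}$. With $J(\lambda)=\lambda+\rho^2/\lambda$, they satisfy
\begin{equation}\label{eq:Q}
Q_n(J(\lambda))=\lambda^n\sum_{j=0}^n(\rho/\lambda)^{2j}.
\end{equation}
By the recursion, $Q_n(h)$ is a sum over tilings of a \emph{line} of $n$ positions by letters $D$, letters $\rho V$, and dominoes of value $-\rho^2$.

Apply Wick's rule to a product of $r$ matrix elements. The letters $V$ are then joined in pairs by \emph{chords}, and each chord carries an independent uniform $P\in\mathcal P$ at both of its ends. A chord between adjacent positions of a line has value $\rho^2P^2=\rho^2$, so it cancels against a domino. Therefore
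\begin{equation}\label{eq:wick}
\E\prod_{j=1}^r\langle y_j'|Q_{n_j}(h)|y_j\rangle=\sum_\pi\rho^{2T(\pi)}w(\pi).
\end{equation}
Here a \emph{diagram} $\pi$ consists of $r$ words in $D$ and $V$, of lengths $n_j$, and a pairing of the $V$'s with no adjacent pair. It has $T(\pi)$ chords. Its weight $w(\pi)$ is the product of the $r$ matrix elements, averaged over the strings on the chords. Line $j$ is read from its initial state $y_j$ to its final state $y_j'$.

Suppose that every line runs from $\zero$ to $\one$ or from $\one$ to $\zero$. We call $\pi$ a \emph{ladder} if its lines are matched in pairs of opposite direction, with the following structure in each pair. Both words have the form $D^aV^tD^{a'}$ with the same $t\ge1$, and the $V$'s of one are joined to those of the other in the same or in reversed order.

Set $\ell=L^4$, $\lambda_-=1-1/L$ and $\lambda_+=1-1/(2L)$. The main estimate is proved in Appendices~\ref{app:site} and \ref{app:ladder}.

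\begin{proposition}\label{prop:diag}
Assume \eqref{eq:A}, fix $r$, and let all $n_j\le2\ell$.

(a) For arbitrary initial and final basis states, $\sum_\pi|w(\pi)|\le L^C$. This remains true if $D$ is replaced by $(D-\Pi)/\lambda_-$.

(b) If all initial and final states are $\zero$, the sum of $|w(\pi)|$ over diagrams with at least one chord is $o(1)$.

(c) If every line runs from $\zero$ to $\one$ or from $\one$ to $\zero$, the sum of $\rho^{2T(\pi)}|w(\pi)|$ over diagrams that are not ladders is $o(G^{r/2})$.
\end{proposition}

\subsection{The tunnelling amplitude}

For $n\in\{\ell,2\ell\}$, put $R_n=\langle\zero|Q_n(h)|\zero\rangle$ and $W_n=\langle\one|Q_n(h)|\zero\rangle$. In the moments of $R_n$, the diagram without chords has weight one. Part (b) with $r=1,2$ therefore gives $R_n\to1$ in probability.

By part (c), the mixed moments of the $W_n$ and their conjugates are given by ladders up to $o(G^{r/2})$. The weight of a ladder factorizes over its pairs, and its letters $D$ act as one. For a pair with $t\ge2$ chords, one of the two orders has weight
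\[
\E|\langle\one|P_t\cdots P_1|\zero\rangle|^2=p_t(\one).
\]
The other order has the same weight, by \eqref{eq:TR}. A pair of lines of lengths $n,n'$ thus contributes
\[
2\sum_{t\le\min(n,n')}(n-t+1)(n'-t+1)\rho^{2t}p_t(\one)=(2+o(1))\,nn'G .
\]
We used that the terms $t>L^3$ contribute at most $Le^{-2L^2}=o(G)$ to $G$. Summing over the matchings of the lines gives Wick's rule for a single complex Gaussian. By the method of moments,
\begin{equation}\label{eq:CLT}
\frac1{\sqrt{2G}}\Big(\frac{W_\ell}{\ell},\frac{W_{2\ell}}{2\ell}\Big)\Longrightarrow(\xi,\xi),
\end{equation}
where $\xi$ is a circular complex Gaussian with $\E|\xi|^2=1$.

\subsection{From amplitudes to eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We first isolate the doublet. Apply \eqref{eq:wick} to $h-\Pi$ and extract a factor $\lambda_-\ge\rho$ from each letter. Proposition~\ref{prop:diag}(a) gives
\[
|\E\operatorname{Tr}Q_\ell(h-\Pi)|\le2^LL^C\lambda_-^\ell .
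\]
The polynomial $Q_\ell$ is even. By \eqref{eq:Q}, it is at least $-(\ell+1)\rho^\ell$ on the real line, and at least $\lambda_+^\ell$ for $|x|\ge J(\lambda_+)$. Markov's inequality then shows that $\|h-\Pi\|\le J(\lambda_+)$, except with probability at most $2^LL^C(\lambda_-/\lambda_+)^\ell\to0$.

On this event, interlacing places all eigenvalues of $h$ but the two largest, $h_0\ge h_1$, in $[-J(\lambda_+),J(\lambda_+)]$. On that interval $|Q_n|\le(n+1)\lambda_+^n\le e^{-L^2}$ for $n\in\{\ell,2\ell\}$. Let $\mathsf O$ be the $2\times2$ matrix of overlaps $\langle y|\psi_i\rangle$. Using \eqref{eq:TR}, we get
\begin{equation}
B_n:=\begin{pmatrix}R_n&\overline{W_n}\\W_n&R_n\end{pmatrix}=\tilde B_n+O(e^{-L^2}),\qquad
\tilde B_n:=\mathsf O\,\mathrm{diag}\big(Q_n(h_0),Q_n(h_1)\big)\,\mathsf O^\dagger .
\end{equation}

From here on, limits and error terms are in probability. By \eqref{eq:Gcrude} and \eqref{eq:CLT}, $B_n$ tends to the identity. This forces $h_1>J(\lambda_+)$, since otherwise $B_\ell$ would be close to a matrix of rank at most one. Write $h_i=J(\lambda_i)$ with $\lambda_i>\lambda_+$. By \eqref{eq:Q}, the Hermitian matrix $N=\tilde B_\ell^{-1/2}\tilde B_{2\ell}\tilde B_\ell^{-1/2}$ has the eigenvalues
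\[
Q_{2\ell}(h_i)/Q_\ell(h_i)=\lambda_i^\ell\,\big(1+O(e^{-L^2})\big).
\]
On the other hand, expanding in the off-diagonal entries gives
\begin{equation}\label{eq:N}
N=\frac{R_{2\ell}}{R_\ell}\begin{pmatrix}1&\bar u\\u&1\end{pmatrix}+O\big(|W_\ell|^2+|W_{2\ell}|^2+e^{-L^2}\big),\qquad u=\frac{W_{2\ell}}{R_{2\ell}}-\frac{W_\ell}{R_\ell}.
\end{equation}
By \eqref{eq:CLT}, $u/(\ell\sqrt{2G})\Rightarrow\xi$. By \eqref{eq:Gcrude}, the error in \eqref{eq:N} is then $o(|u|)$.

It follows that $\lambda_i^\ell\to1$, so $\lambda_i=1+o(1/\ell)$, and that $\lambda_0^\ell-\lambda_1^\ell=(2+o(1))|u|$. Since $1-\rho^2\ge1/L$, the mean value theorem gives
\[
h_0-h_1=(\lambda_0-\lambda_1)\Big(1-\frac{\rho^2}{\lambda_0\lambda_1}\Big)=(2+o(1))(1-\rho^2)\frac{|u|}{\ell}.
\]
Hence $\delta/\bar\delta\Rightarrow2|\xi|/\sqrt\pi$, which has the stated density. Next,
\[
E_2-E_1\ge|\mu|L\,[J(\lambda_1)-J(\lambda_+)]\ge|\mu|/(3L).
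\]
Finally, the columns of $\tilde B_\ell^{-1/2}\mathsf O\,\mathrm{diag}(Q_\ell(h_i))^{1/2}$ are orthonormal eigenvectors of $N$. By \eqref{eq:N}, their entries have squared modulus $1/2+o(1)$. Since $Q_\ell(h_i)=(1+o(1))/(1-\rho^2)$, the statement about overlaps follows.
\end{proof}

\subsection*{Part II: Scaling of the splitting with locality and disorder}

\begin{theorem}\label{thm:scale}
Assume \eqref{eq:A}.

(i) If $\kappa\le3/4-\varepsilon$, put $\gamma=\ln\rho^2/\ln\phi$. Then
\begin{equation}\label{eq:Gsub}
G=(1+o(1))\,2^{-L}L^{-\gamma}\,\Theta,\qquad \Theta=\sum_{t\in\mathbb Z}(L\phi^t)^\gamma e^{-L\phi^t}.
\end{equation}

(ii) If $\kappa\ge3/4+\varepsilon$, then $G=(1+o(1))\rho^6p_3(\one)\asymp2^{-L}e^{LI(\kappa)}$, where
\begin{equation}\label{eq:I}
I(\kappa)=\min_{z>0}\ln\frac{\alpha(z)^3-\beta(z)^3}{z^{3\kappa}},\qquad
\frac12\Big(\frac{4\kappa}3-1\Big)^3\le I(\kappa)\le\Big(\frac{4\kappa}3-1\Big)^3 .
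\end{equation}

(iii) If $\kappa\to3/4$, then $G=2^{-L+o(L)}$.
\end{theorem}

\subsection{Evaluation of the Green function}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
(i) Put $x_t=L\phi^t$. Then $\rho^{2t}e^{-x_t}=L^{-\gamma}x_t^\gamma e^{-x_t}$, and $\gamma\le C/\kappa$. By \eqref{eq:A} we can choose $\Lambda=o(\sqrt{L/\ln L})$ with $\kappa^{-1}+\ln L=o(\Lambda)$. Lemma~\ref{lem:walk}(c) matches the terms with $x_t\le\Lambda$ on the two sides of \eqref{eq:Gsub}.

One of these terms has $\phi/\kappa<x_t\le1/\kappa$. Relative to it, a term of $\Theta$ with $x_t>\Lambda$ is at most $(C\kappa x_t)^{C/\kappa}e^{1/\kappa-x_t}\le e^{-x_t/2}$. Consecutive such $x_t$ differ by at least one, so these ratios sum to $O(e^{-\Lambda/2})$. This is smaller than any power of $1/L$. Lemma~\ref{lem:walk}(b) gives $2^Lp_t(\one)\le CL^3e^{-x_t}$, so the terms with $x_t>\Lambda$ are negligible on both sides.

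(ii) Take $t=3$ in \eqref{eq:fourier}. The polynomial raised to the power $L$ has no constant term, and its other seven coefficients are positive. Weight its monomials by their values at $z_1=z_2=z_3=z$, where $z$ is the minimizer in \eqref{eq:I}. After normalization, this is a law on $\{0,1\}^3\setminus\{0\}$ with mean $(\kappa,\kappa,\kappa)$ and with all seven probabilities at least $c$. By the local central limit theorem, the coefficient in \eqref{eq:fourier} is of order $L^{-3/2}e^{LI}$. Since $q^{-3}\asymp L^{3/2}$, we get $2^Lp_3(\one)\asymp e^{LI}$.

Let $v=|\phi|\le1/3$. Taking $z=1$ gives $I\le\ln(1+v^3)\le v^3$. For the lower bound, keep only the following three-step paths. A fraction $(1+3v)/4$ of the sites is flipped in all three steps, and a fraction $(1-v)/4$ is flipped in step $j$ alone, for each $j$. Every step then flips $2k/3$ sites, up to rounding, which is the typical number. Counting these paths gives, with $\mathsf H$ the Shannon entropy,
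\[
I\ge F(v):=\ln2+\mathsf H\Big(\tfrac{1+3v}4,\tfrac{1-v}4,\tfrac{1-v}4,\tfrac{1-v}4\Big)-3\,\mathsf H\Big(\tfrac{1+v}2,\tfrac{1-v}2\Big).
\]
Here $F(0)=F'(0)=0$ and $F''(v)=6v/[(1-v^2)(1+3v)]\ge3v$. Thus $I\ge v^3/2$. For all $t\ge2$ other than $3$, Lemma~\ref{lem:walk}(b) gives $2^Lp_t(\one)\le CL^3e^{Lv^5}$. As $\sum_t\rho^{2t}\le L$ and $v^5\le v^3/9$, these terms are negligible.

(iii) Combine \eqref{eq:Gcrude} with $2^Lp_t(\one)\le CL^3(1+|\phi|)^L$.
\end{proof}

\subsection{Scaling regimes}

We now read off the consequences for $\bar\delta$, always under \eqref{eq:A}.

\emph{Locality $k\ll L$, fixed $\rho$} -- Here $\gamma\sim(3/2\kappa)\ln(1/\rho)$. The summand of $\Theta$ is unimodal in $t$. So $\Theta$ differs from the corresponding integral, $\Gamma(\gamma)/|\ln\phi|$, by at most the maximum $(\gamma/e)^\gamma$. This is a relative error $O(\sqrt\kappa)$. Stirling's formula gives
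\begin{equation}
\bar\delta=|\mu|L\,2^{-L/2}\,\rho^{(1+o(1))\frac{3L}{4k}\ln k}.
\end{equation}
The factor $2^{-L/2}$ dominates. It is invisible in a count of perturbative orders.

\emph{Fixed $\kappa\in(0,3/4)$, fixed $\rho$} -- The factor $\Theta$ is a positive continuous function of $\ln L$ with period $|\ln\phi|$. The disorder therefore sets a continuously varying power of $L$:
\begin{equation}
\bar\delta\asymp|\mu|\,L^{1-\gamma/2}\,2^{-L/2}.
\end{equation}
For $k=L/2$, the case singled out in Ref.~\cite{Dowarah}, this power is $L^{1+\log_3\rho}$.

\emph{Fixed $\kappa\in(3/4,1)$} -- One step now typically flips more than half of the spins, which favors paths of three steps. We obtain $\bar\delta\asymp|\mu|L\,2^{-L/2}e^{LI(\kappa)/2}$. By \eqref{eq:I}, the exponential rate departs from $-\frac12\ln2$ as the cube of $\kappa-3/4$.

\emph{Near the critical disorder} -- Suppose that $\kappa\le3/4-\varepsilon$ and $1/L\le1-\rho\ll\kappa/\ln L$. The terms $t\ge t_*$ dominate \eqref{eq:Gsub} and give $G\sim2^{-L}/(1-\rho^2)$. Hence
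\begin{equation}
\bar\delta\sim2\sqrt{\pi|\mu|\,(|\mu|-\sigma)}\;L\,2^{-L/2}.
\end{equation}

\section{Conclusions and outlook}

In the range \eqref{eq:A}, the two lowest levels are spaced like those of a $2\times2$ matrix from the Gaussian orthogonal ensemble. Time reversal removes the bias between the two polarizations. It leaves one complex amplitude, which we proved to be asymptotically Gaussian. Its variance is determined by a classical walk, with a factor of two from the interference of reversed paths.

Our proof does not cover $k=O(\sqrt{L\ln L})$, and in particular not $k=2$. There the factor $e^{-c\omega}$ gained per chord of a skeleton no longer outweighs the number of diagrams. We also leave open the cases $k/L\to1$ and $\rho\to0$, and the window $1-\rho<1/L$, in which the doublet should join the edge of the bulk.

\appendix

\section{Estimates for the random walk}\label{app:walk}

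\emph{Proof of Lemma~\ref{lem:walk}(a)} -- The quantity $\E\,3^{-|S\cap U|}$ is the $w$th elementary symmetric mean of $k$ numbers equal to $1/3$ and $L-k$ numbers equal to $1$. Maclaurin's inequality gives $|\phi_w|\le(1-2\kappa/3)^w$. For $t\ge t_*$, Fourier inversion then yields $|2^Lp_t(y)-1|\le(1+L^{-2})^L-1$.

\emph{Proof of (b)} -- For $t\ge t_*$ we have $|\phi|^t\le L^{-2}$, and (a) suffices. Let $t<t_*$.

We start with a local bound. Let $\chi\ge1$, and let $\Sigma$ be a sum of $L$ independent Bernoulli variables with parameters at most $\bar p=1-(1-\kappa)/\chi$. We claim that
\begin{equation}\label{eq:local}
\Prob(\Sigma=k)\le(1+C/k)\,\chi\,q .
\end{equation}
We may assume $\chi\le1/q\le C\sqrt k$. By thinning, $\Sigma$ is a mixture of $\mathrm{Bin}(n,\bar p)$ variables. Their mass at $k$ is largest for $n=\lfloor k/\bar p\rfloor$, and then $k/n\le\bar p+2/k<1$. By Stirling's bounds this mass is at most
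\[
[2\pi k(1-k/n)]^{-1/2}\le q\sqrt\chi\,(1+C\chi/k).
\]
Treating $\chi\le4$ and $\chi>4$ separately gives \eqref{eq:local}.

Now let $y$ have law $p_1$, let $\zeta\in\{\pm1\}^L$ be fixed, and let $|u|<1$. Summing over the $k$ selected sites gives
\[
\E\prod_i\big(1+u\zeta_i(-1)^{y_i}\big)=\frac{\Prob(\Sigma=k)}q\prod_i(1+u\phi\zeta_i).
\]
Here the $i$th summand of $\Sigma$ vanishes with probability $(1-\kappa)(1+u\zeta_i)/(1+u\phi\zeta_i)$. So \eqref{eq:local} applies with $\chi(u)=(1-|u|\phi)/(1-|u|)$.

Apply this to the $t$ steps in turn. If $\phi\ge0$, the product $\prod_{j<t}\chi(u\phi^j)$ telescopes and is at most $1/(1-|u|)$. If $-1/3\le\phi<0$, it is at most $C/(1-|u|)$. Also $(1+C/k)^t\le C$. In terms of $z=(1-u)/(1+u)$, we obtain
\[
\sum_yp_t(y)z^{|y|}\le C\max(z,1/z)\,(1-\theta_t+\theta_tz)^L\qquad(z>0).
\]
Given $n$, choose $z$ with $\theta_tz/(1-\theta_t+\theta_tz)=(n+1)/(L+2)$. Then $\max(z,1/z)\le CL^2$. Moreover, $n$ is a mode of the binomial law with this parameter, so
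\[
(1-\theta_t+\theta_tz)^L\le(L+1)\binom Ln(\theta_tz)^n(1-\theta_t)^{L-n}.
\]
Since $p_t(y)$ depends only on $|y|$, keeping the terms with $|y|=n$ proves (b).

\emph{Proof of (c)} -- By (a), we may again take $t<t_*$. Write \eqref{eq:fourier} as an integral over $z_j=e^{i\vartheta_j}$, $|\vartheta_j|\le\pi$, and define
\[
\nu(d\vartheta)=\alpha(e^{i\vartheta})^Le^{-ik\vartheta}\frac{d\vartheta}{2\pi q}.
\]
This complex measure has mass one. We have $|\alpha|^2=1-\eta(1-\cos\vartheta)\le e^{-c\kappa\vartheta^2}$, and Laplace's method shows that $\nu$ has total variation $1+O(1/k)$. So $\nu^{\otimes t}$ has total variation $1+o(1)$.

Let $\Omega=\{\kappa\sum_j\vartheta_j^2\le c_1\}$, with $c_1$ a small constant. Off $\Omega$ we have $|\prod_j\alpha|\le1-c$. Everywhere, $|\prod_j\beta|\le(1-2\kappa/3)^t\to0$, because $\phi^t\to0$ and $\phi\ge c$ force $\kappa t\to\infty$. Since $q^{-t}=e^{o(L)}$, the complement of $\Omega$ contributes $O(e^{-cL})=o(e^{-\Lambda})$, both to the integral and to the mass of $\nu^{\otimes t}$.

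On $\Omega$ we have $\beta/\alpha=\phi\exp[-i\kappa(1+\frac1{3\phi})\vartheta_j+O(\kappa\vartheta_j^2)]$ for each $j$. Hence
\[
\Big(1-\prod_j\frac{\beta(z_j)}{\alpha(z_j)}\Big)^L=(1-\phi^t)^Le^{O(\Lambda\Upsilon)},\qquad
\Upsilon=\kappa\Big|\sum_j\vartheta_j\Big|+\kappa\sum_j\vartheta_j^2 .
\]
Under the normalized measure $|\nu|^{\otimes t}$, the $\vartheta_j$ are independent and symmetric, with density at most $C\sqrt k\,e^{-ck\vartheta^2}$. They are therefore sub-Gaussian with variance proxy $C/k$. The mean of $e^{C\Lambda\Upsilon}$ tends to one, because
\[
\frac{\Lambda^2\kappa^2t}k\le\frac{C\Lambda^2\ln L}L\to0,\qquad \frac{\Lambda\kappa t}k\le\frac{C\Lambda\ln L}k\to0 .
\]
Thus $2^Lp_t(\one)=(1+o(1))(1-\phi^t)^L$. Since $\Lambda^2=o(L)$, this proves (c).

\section{Reduction of a diagram to a single site}\label{app:site}

In this appendix and the next, constants may depend on $r$.

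\subsection{Skeletons}

The chord ends cut the lines into \emph{segments}. A segment is \emph{inner} if it is bounded by two chord ends, and \emph{marked} if it contains a letter $D$. Two chords are \emph{parallel} if one unmarked segment is bounded by an end of each, and another unmarked segment is bounded by their other two ends. A maximal chain of parallel chords is a \emph{bundle}. It joins two disjoint blocks of consecutive positions, in the same or in reversed order.

In every bundle of $s\ge3$ chords, merge all but the first into one chord of multiplicity $s-1$. All other chords have multiplicity one. We call the result the \emph{skeleton}. As a picture, it is what remains after erasing the interior chords of each bundle. It therefore has the following property.

\begin{quote}
(S) No unmarked segment is bounded by the two ends of one chord, and each chord is parallel to at most one other.
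\end{quote}

Let $b$ be the number of chords of the skeleton, and let $s_f$ be the multiplicity of chord $f$. There are $2b+r$ segments. Each skeleton chord is specified by four positions in the original lines. So at most $(2r\ell)^{4b}\le L^{Cb}$ diagrams have a given $b$. A chord joining two different lines is called a \emph{link}.

\subsection{Equations at one site}

Fix a site and a label $\tau_v\in\F$ for every marked segment $v$. An \emph{assignment} $x$ gives a bit $x_u$ to every chord and every marked segment $u$ of the skeleton. We identify $x$ with the set of indices whose bit is one. The state $y_v(x)$ of a segment $v$ is the initial bit of its line at this site, plus the sum of $x_f$ over the chord ends that precede $v$ on the line.

For a chord $f$, put $l_f=y_v+y_{v'}+1$, where $v$ and $v'$ are the segments just before its two ends. For a marked segment, put $l_v=y_v+\tau_v$. We call $x$ \emph{admissible} if it satisfies two conditions.

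\begin{quote}
(E) The last segment of each line carries the prescribed final bit.

(Q) $x_u\,l_u(x)=0$ for every chord and every marked segment $u$.
\end{quote}

For a chord with $x_f=1$, condition (Q) says that its two ends flip the spin in opposite directions.

Now give each site a random assignment. The bit $x_f$ is the parity of the number of strings merged into $f$ that flip the site. Over all sites these bits form a vector with law $p_{s_f}$, independently for different $f$. The bits of the marked segments are independent of everything else and equal one with probability $\eta$. Let $\mathcal A$ be the event that all sites are admissible, with the same labels at every site.

Let $\Prob_*$ be the law of a single assignment with independent bits, where $\Prob_*(x_f=1)=\theta_{s_f}$ and $\Prob_*(x_v=1)=\eta$. Let $a(\pi)$ be the maximum of $\Prob_*(x\text{ is admissible})$ over sites and labels.

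\begin{lemma}\label{lem:site}
We have
\[
|w(\pi)|\le L^{C(b+1)}\max_\tau\Prob(\mathcal A)\le L^{C'(b+1)}a(\pi)^L .
\]
The same bounds hold if $D$ is replaced by $(D-\Pi)/\lambda_-$.
\end{lemma}

\begin{proof}
We first bound $d(y)=\E(-1)^{\sum_{i\in S}y_i}$. Choose $n=\min(|y|,L-|y|)$ disjoint pairs of sites, with $y$ taking both values on each pair. Say that $S$ splits a pair if it contains exactly one of its sites. Exchanging the sites of the first split pair is a sign-reversing involution. So $|d(y)|$ is at most the probability that no pair is split. This is at most $1-\eta\le\lambda_-$ if $n\ge1$. By comparison with independent sampling of sites, it is also at most $q^{-1}(1-\eta)^n$. Hence the entries of both $D$ and $(D-\Pi)/\lambda_-$ are bounded in modulus by one, and also by
\begin{equation}\label{eq:d}
2(L+1)\big[(1-\eta)^{|y|}+(1-\eta)^{L-|y|}\big].
\end{equation}

Condition on the support and the set of flipped sites of every original chord. This fixes all intermediate basis states. What remains is an independent choice between $X$ and $Y$ at each flipped site of each chord. Replacing $X$ by $Y$ multiplies the weight by $+1$ if the two ends flip the spin in opposite directions, and by $-1$ otherwise. So the conditional average vanishes unless, at every site, (E) holds and every original chord satisfies (Q).

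In that case the merged chords satisfy (Q) too. Flips of a given spin alternate in direction. If a block contains an odd number of them, its first and last flips therefore have the direction of its net flip. The first flip of one block is joined to the first or the last flip of the other, so the net flips are opposite.

In each marked segment, bound one letter $D$ by \eqref{eq:d} and the others by one. The two terms in brackets in \eqref{eq:d} are the conditional probabilities that $x_vl_v=0$ at all sites, for $\tau_v=0$ and for $\tau_v=1$. This proves the first inequality. The second follows by applying Lemma~\ref{lem:walk}(b) to each skeleton chord.
\end{proof}

\subsection{The rank of the equations}

Let $A$ be the matrix over $\F$ whose row $u$ is the linear part of $l_u$. Its rows are indexed by chords and marked segments, and its columns by chords.

\begin{lemma}\label{lem:rank}
There are disjoint index sets $\mathcal I$ and $\mathcal J$, of equal size $n\ge b/30-r$, such that the submatrix $A_{\mathcal I\mathcal J}$ is invertible.
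\end{lemma}

\begin{proof}
Take disjoint $\mathcal I,\mathcal J$ with $A_{\mathcal I\mathcal J}$ invertible and $n$ maximal. For distinct $u,f\notin\mathcal I\cup\mathcal J$, maximality gives $A_{uf}=A_{u\mathcal J}A_{\mathcal I\mathcal J}^{-1}A_{\mathcal If}$. By changing some diagonal entries $A_{ff}$, we thus obtain a matrix $A'$ that agrees with a matrix of rank $n$ outside at most $2n$ rows and $2n$ columns. So $\operatorname{rank}A'\le5n$.

Let $x\in\ker A'$, and let $\dot y_v$ be the linear part of $y_v$ evaluated at $x$. These values determine $x$, and they vanish on marked segments. Let $v,v'$ precede the ends of a chord $f$, and let $v_+,v_+'$ follow them. If $A_{ff}$ was not changed, row $f$ gives $\dot y_v=\dot y_{v'}$ and $\dot y_{v_+}=\dot y_{v_+'}$. If it was changed, row $f$ gives $\dot y_v=\dot y_{v_+'}$ and $\dot y_{v_+}=\dot y_{v'}$.

Draw an edge between segments for each of these equalities. In the resulting multigraph, inner segments have degree two, and $\dot y$ is constant on components. So $\dim\ker A'$ is at most the number of components without a marked segment. At most $2r$ of these contain a segment that is not inner. The others are cycles. By (S), none has length one. A cycle of length two comes from a parallel pair, so there are at most $b/2$ of them. There are at most $2b$ inner segments, and hence at most $b/2+b/3$ such cycles in all. Therefore $5n\ge\operatorname{rank}A'\ge b/6-2r$.
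\end{proof}

Under $\Prob_*$, condition on all bits outside $\mathcal J$. If $n'$ indices of $\mathcal I$ have bit one, then (Q) imposes $n'$ independent affine equations on the bits in $\mathcal J$. These determine $n'$ of the bits from the others, so they hold with probability at most $(1-\kappa/3)^{n'}$. Each bit in $\mathcal I$ equals one with probability at least $c\kappa$. Averaging gives $a(\pi)\le(1-c\kappa^2)^n$. In particular,
\begin{equation}\label{eq:largeb}
|w(\pi)|\le L^{Cb}e^{-c\omega b}\qquad\text{for }b\ge60r .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:diag}(a) and (b)]
Since $\omega/\ln L\to\infty$, the diagrams with $b\ge60r$ contribute $o(1)$ by \eqref{eq:largeb}. There are at most $L^C$ others, each with $|w|\le1$. This proves (a).

For (b), let $1\le b<60r$. We exhibit an inadmissible assignment with at most two nonzero bits. If there is a link $f$, then $\{f\}$ violates (E). If two chords $f,f'$ on one line cross, then $\{f,f'\}$ violates (Q). Otherwise a shortest chord $f$ encloses a single segment $v$, which is marked by (S). One of $\{v\}$ and $\{v,f\}$ then violates (Q). Since $b$ is bounded, $a(\pi)\le1-c\kappa^2$. These diagrams therefore contribute at most $L^Ce^{-c\omega}=o(1)$.
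\end{proof}

\section{Suppression of diagrams that are not ladders}\label{app:ladder}

We prove Proposition~\ref{prop:diag}(c). Condition (E) now says that each line meets an odd number of links with bit one. Unless $r=2m$ is even and $b\ge1$, this is impossible and $w=0$. Since at most $L^{Cb}$ diagrams have a given $b$, it suffices to show that every diagram other than a ladder satisfies
\begin{equation}\label{eq:goal}
\rho^{2T}|w(\pi)|\le L^{Cb}e^{-c\omega b}G^m .
\end{equation}
If $b>K/\kappa^2$ with $K$ a large constant, then $\omega b>KL$. In this case \eqref{eq:goal} follows from \eqref{eq:largeb} and $G\ge4^{-L}$. From now on we assume $b\le K/\kappa^2$ and fix the labels $\tau$.

Let $t_j$ be the total multiplicity of the links at line $j$. Then $\rho^{2T}\le\prod_j\rho^{t_j}$. We shall use Finner's inequality \cite{Finner} in the following form: if events $\mathcal B_j$ depend on independent variables, and each variable enters at most two of them, then $\Prob(\bigcap_j\mathcal B_j)\le\prod_j\Prob(\mathcal B_j)^{1/2}$.

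We say that a set of links \emph{pairs the lines} if every component of the graph it defines on the lines has exactly two vertices.

\begin{lemma}\label{lem:rigid}
Suppose that the links of the skeleton pair the lines and that $\pi$ is not a ladder. Then some assignment satisfies (E) and violates (Q).
\end{lemma}

\begin{proof}
Assume that (E) implies (Q). Consider one pair of lines, and keep exactly one link with bit one in every other pair. Let $f$ be any link of the chosen pair. The assignment $\{f\}$ shows that the two lines have opposite directions.

Suppose that a chord $f'$ has both ends on one of these lines. The assignments $\{f,f'\}$ show that $f'$ encloses no end of a link. The assignments $\{f,f',f''\}$ show that it crosses no other such chord $f''$. A shortest such chord therefore encloses a single segment $v$, which is marked. But $y_v$ differs between $\{f,v\}$ and $\{f,f',v\}$, so one of them violates (Q). Hence all chords are links.

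If a marked segment $v$ lay between the ends of two links $f,f'$, one of $\{f,v\}$ and $\{f',v\}$ would violate (Q). So both words have the form $D^aV^tD^{a'}$. Finally, an assignment of three links satisfies (Q) only if the same link is the middle one on both lines. A bijection that preserves betweenness is monotone. So the skeleton is a ladder, and hence so is $\pi$.
\end{proof}

\subsection{Locality $k\le3L/4$}

Here every bit has $\Prob_*(x_u=1)\le1/2$. We can generate $x$ in two stages. First choose a set $\mathcal S$ of \emph{active} indices, including each $u$ independently with probability $2\Prob_*(x_u=1)$. Then give the active indices fair bits and set the others to zero.

Let $\mathcal N$ be the event that every line meets an active link. For line $j$ alone this has probability $1-\phi^{t_j}=2\theta_{t_j}$. Finner's inequality gives
\begin{equation}\label{eq:finner}
2^{-m}\Prob(\mathcal N)\le\prod_j\theta_{t_j}^{1/2}.
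\end{equation}
Given $\mathcal S$, condition (E) is solvable only if all components of the graph of active links have even size. If there are $n$ such components, (E) has probability $2^{n-2m}\le2^{-m}$.

Call $\mathcal S$ \emph{defective} if one of its components has at least three lines, or if some assignment contained in $\mathcal S$ satisfies (E) and violates (Q). This property is preserved when $\mathcal S$ grows. In the first case, (E) has conditional probability at most $2^{-m-1}$. In the second case, two affine equations $x_u=1$ and $l_u=1$ are consistent with (E), so they hold on at least a quarter of its solutions. Hence
\begin{equation}\label{eq:defect}
\Prob_*(x\text{ is admissible})\le2^{-m}\Big[\Prob(\mathcal N)-\tfrac14\Prob(\mathcal N,\ \mathcal S\text{ defective})\Big].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Prob(\mathcal N,\ \mathcal S\text{ defective})\ge c\kappa^2b\;\Prob(\mathcal N).
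\end{equation}

Write $\mathcal S=\mathcal S'\cup\mathcal S''$, where the two sets are independent and have the same product law. Each contains any given index with probability at least $c\kappa$. Given $\mathcal S$, its elements lie in $\mathcal S'$ independently, with probability at least $1/2$. The event $\mathcal N$ is witnessed by at most $2m$ links, so $\Prob(\mathcal S'\in\mathcal N)\ge4^{-m}\Prob(\mathcal N)$. It is thus enough to show, for each fixed $\mathcal S'\in\mathcal N$, that $\mathcal S$ is defective with probability at least $c\kappa^2b$.

If $\mathcal S'$ is defective, this is clear, because $\kappa^2b\le K$. Otherwise its links pair the lines. Choose one of them in each pair, and call these $m$ links \emph{pivots}. Let $b'$ be the number of links of the skeleton that join different pairs. If $\mathcal S''$ contains one of them, then $\mathcal S$ is defective. This has probability at least $c\min(1,\kappa b')$. That suffices if $b'\ge b/200$, and also if $b'\ge1$ and $b\le500m$.

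In the remaining cases, set the bits of these $b'$ links to zero and solve (E) for the pivots. Each $x_ul_u$ becomes a multilinear polynomial of degree at most two in the other bits. If $\mathcal S''$ contains all variables of a monomial of one of these polynomials, that polynomial does not vanish identically on the active bits. Then $\mathcal S$ is defective. Two cases remain.

\emph{Case $b\le500m$ and $b'=0$} -- By Lemma~\ref{lem:rigid}, one of the polynomials is nonzero. The set $\mathcal S''$ contains the variables of a given monomial with probability at least $c\kappa^2$.

\emph{Case $b>500m$ and $b'<b/200$} -- Take $\mathcal I,\mathcal J$ from Lemma~\ref{lem:rank}, and delete the pivots and the $b'$ links from them. This lowers the rank by at most $m+b'$. Substituting for the pivots changes the coefficient matrix by a matrix of rank at most $m$. The remaining rank is at least $b/30-4m-b'\ge b/50$. So at least $b/50$ nonzero entries lie in distinct rows and columns. Since $\mathcal I\cap\mathcal J=\emptyset$, they give disjoint pairs $\{u,f\}$ such that $x_ux_f$ occurs in $x_ul_u$. The set $\mathcal S''$ contains one of these pairs with probability at least $1-(1-c\kappa^2)^{b/50}\ge c'\kappa^2b$.

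This proves \eqref{eq:claim}. Together with \eqref{eq:finner} and \eqref{eq:defect}, it yields
\[
\rho^{2T}a(\pi)^L\le e^{-c\omega b}\prod_j\big(\rho^{2t_j}\theta_{t_j}^L\big)^{1/2}.
\]
Finally, $\rho^{2t}\theta_t^L\le L^CG$ for every $t$. For $\kappa\le1/2$ this follows from $\theta_t^L\le2^{-L}e^{-L\phi^t}$ and Theorem~\ref{thm:scale}(i), whose proof uses only Lemma~\ref{lem:walk}. For $1/2\le\kappa\le3/4$ it follows from $\theta_t\le1/2$ and \eqref{eq:Gcrude}. Lemma~\ref{lem:site} now gives \eqref{eq:goal}.

\subsection{Locality $k>3L/4$}

Now $b\le2K$ is bounded. By the first inequality of Lemma~\ref{lem:site}, it suffices to prove
\begin{equation}\label{eq:goal2}
\rho^{2T}\Prob(\mathcal A)\le L^Ce^{-cL}G^m .
\end{equation}
Let $\mathcal E_j$ be the event that line $j$ satisfies (E) at all sites, and let $\mathcal E=\bigcap_j\mathcal E_j$. Then $\Prob(\mathcal E_j)=p_{t_j}(\one)$, so we may assume that all $t_j\ge2$. Finner's inequality gives $\rho^{2T}\Prob(\mathcal E)\le G^m$. The corresponding bound holds for each component of the graph of links, and different components are independent.

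Suppose first that a component has $r'\ge3$ lines. We may assume that $r'$ is even, since otherwise $\mathcal E$ is empty. Let $j$ be a leaf of a spanning tree of the component. Under $\Prob_*$, condition (E) for line $j$ has probability $\theta_{t_j}\le14/27$. Given all other bits, the conditions for the remaining lines determine the $r'-2$ tree bits that do not meet $j$. So (E) holds on the component with probability at most
\[
\frac{14}{27}\Big(\frac23\Big)^{r'-2}\le\frac{224}{243}\,2^{-r'/2}.
\]
Lemma~\ref{lem:walk}(b) and $G\ge L^{-C}2^{-L}$ then give \eqref{eq:goal2}.

Suppose now that the links pair the lines. For each skeleton chord, choose one of its original chords as a \emph{representative}. Let $\mathcal R$ be the event that every representative flips at most $0.98k$ sites. By Hoeffding's inequality, a given representative fails with probability at most $e^{-2(0.98-2/3)^2k}\le e^{-L/7}$.

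If this representative is not a link, its failure is independent of $\mathcal E$. Suppose that it is a link at line $j$ and has flip pattern $y$ with $|y|>0.98k>L/2$. By Lemma~\ref{lem:walk}(b), the conditional probability of $\mathcal E_j$ is
\[
p_{t_j-1}(\one+y)\le CL^32^{-L}\exp\big[\phi^{t_j-1}(2|y|-L)\big]\le CL^32^{-L}e^{L/9}.
\]
Together these bounds give $\rho^{2T}\Prob(\mathcal E\setminus\mathcal R)\le L^Ce^{-cL}G^m$.

We bound $\Prob(\mathcal A\cap\mathcal R)$ by a switching argument. An outcome consists of the flip patterns of all original chords and the bits of the marked segments. Let $x^*$ be the assignment from Lemma~\ref{lem:rigid}, and let $n=\lfloor c_2L\rfloor$ with $c_2\le0.007$. Given an outcome in $\mathcal A\cap\mathcal R$ and a set $U$ of $n$ sites, change the bits of the representatives and of the marked segments on $U$, so that every site of $U$ has the assignment $x^*$.

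The new outcome lies in $\mathcal E$, and $U$ is exactly its set of inadmissible sites. It therefore arises in at most $C^n$ ways. Adding one flip to a pattern with $j\le0.99k$ flips multiplies $p_1$ by $2(k-j)/(L-j)\in[c,2]$. Also $c\le\eta\le1/2$. So the new outcome is at least $C^{-n}$ times as likely as the old one, where $C$ does not depend on $c_2$. Summing over outcomes and over $U$ gives
\[
\binom Ln\Prob(\mathcal A\cap\mathcal R)\le C^{2n}\,\Prob(\mathcal E).
\]
Since $\binom Ln\ge c_2^{-n}$, a small enough $c_2$ gives $\Prob(\mathcal A\cap\mathcal R)\le e^{-cL}\Prob(\mathcal E)$. This proves \eqref{eq:goal2} and completes the proof of Proposition~\ref{prop:diag}.

\end{document}
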